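# The Objective of Clipped Single-Point Federated Learning: Geometric or Arithmetic Mean of the Client Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** SPADE-DFL protects a client by clipping the sum of its single-point updates before release. The length of this sum is governed mainly by the value of the loss rather than by its gradient. This paper determines what the method minimizes as a result. Suppose each client evaluates one smooth, bounded, positive loss $f_i$ exactly, takes at least two local steps and clips strongly. To leading order, the method is then stochastic gradient descent on
$$\sum_i\Big(\mu\log f_i+\frac\eta2 f_i\Big),$$
where $\mu$ is the smoothing radius and $\eta$ is the local stepsize. We prove an $\mathcal O(K^{-1/3})$ stationarity and consensus bound for the normalized objective after $K$ rounds, with no clipping floor. The usual tuning $\eta\ll\mu$ therefore targets the geometric mean of the losses. The opposite tuning recovers the arithmetic mean, even at $\mu=0$, where the unclipped method has no drift. We also derive the mean update for noisy finite sums with component memory, and show that under the usual tuning two components per client can leave the method with no objective at all.

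## I. Introduction

A single-point method estimates a descent direction by multiplying a random vector by one loss value [2], [3]. SPADE-DFL, introduced by Wei et al. [1], performs $\tau$ such updates between neighbor exchanges. For client-level privacy, it clips their sum and adds Gaussian noise.

The analysis in [1] treats the clipped-off part as an error. When clipping removes a constant fraction of the increment, the resulting term is of order $\mu^{-2}$ and diverges as the smoothing radius shrinks. Yet, with the stepsize of [1] and a fixed privacy budget, the clients can reach consensus only if almost the whole increment is removed (Remark 2). This leads to the question studied here. *What does a network minimize when its clients clip accumulated single-point updates?*

The increment carries two weak signals on top of isotropic noise whose size is proportional to the loss $f$. The first comes from probing at distance $\mu$. Clipping divides it by the noise level and turns $\mu\nabla f$ into $\mu\nabla\log f$. The second comes from the local walk, which takes longer steps where the loss is higher. This skews the increment without changing its mean. Clipping shortens the long uphill excursions and leaves a downhill drift, in which the loss level cancels.

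The paper makes three contributions.

1. **The implicit objective.** We compute the mean clipped release for noisy finite sums with memory. For a single exact loss under strong clipping, it is proportional to $-\nabla(\mu\log f+\frac\eta2f)$. The coefficient $1/2$ is the same for every $\tau\ge2$, every dimension $d\ge3$ and every admissible direction law.
2. **Convergence without a clipping floor.** The method attains the rate $\mathcal O(K^{-1/3})$ for this objective. Exchanging the values of $\mu$ and $\eta$ exchanges the geometric and arithmetic means. A corresponding bound holds at a fixed privacy budget.
3. **Consequences for the original objective.** Under the schedule of [1], every fixed ratio of clipping radius to increment scale can produce a positive error floor. The implicit objective can be minimized exactly where the average loss is maximized. With two components per client, the model can drift indefinitely on a constant objective.

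Section II reviews earlier work, and Sections III and IV give the model and results. Section V evaluates them on explicit instances, and Section VI concludes.

## II. Related Work

### A. Single-Point Learning with Local Updates

In single-point estimation, the loss level is known to inflate the variance, and residual feedback reduces this effect [6]. SPADE-DFL places the estimator inside local training ADMM [4]. VALUE-DFL extends the unclipped recursion to changing objectives [7]. The memory variance factor $2/b-1/m$, which reappears below as a long-run limit, was found there for the first local step. LT-ADMM-DP clips gradients at each step and converges to a neighborhood of stationarity [5].

### B. Clipping and Implicit Objectives

Symmetric noise keeps a clipped gradient aligned with the true one [8], an idea that underlies our expansion. In general, clipping has a persistent bias [9], which error feedback addresses by changing the algorithm [12]. Huberized objectives have been identified for generalized linear models [10] and for federated least squares [11]. Clipped gradient fields need not be conservative [10], and Charles and Rush study conservativeness of federated updates more broadly [14].

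The closest zeroth-order result is due to Gollapudi, Bertino and Oh [13]. They show that clipping a two-point estimate weights each gradient by a function of its norm, and they leave the objective unidentified. In reinforcement learning with binary rewards, Davis and Recht show that normalization applies a monotone transform to the success probability [15]. Our logarithmic term is of this kind. We know of no earlier counterpart to the term $\frac\eta2f$.

**Table I. Descriptions of clipped updates.**

| Work | Clipped quantity | Conclusion |
|---|---|---|
| [5], [9] | Stochastic gradient | Neighborhood of stationarity |
| [10], [11] | Gradient or model difference | Huberized objective for linear models |
| [13] | Two-point difference | Weights depending on gradient norms |
| [1] | Sum of single-point updates | Bound containing the clipping energy |
| This paper | Sum of single-point updates | Explicit objective and vanishing bound for nonconvex losses |

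## III. Problem Formulation and Methodology

### A. Problem Formulation

There are $N\ge2$ clients, and the dimension is $d\ge3$. Let
$$f_i=\frac1{m_i}\sum_{h=1}^{m_i}f_{i,h},\qquad F=\frac1N\sum_{i=1}^Nf_i .$$
The case $m_i=1$ covers a dataset of any size whose empirical risk is evaluated as one black box.

**Assumption 1.** *Every $f_{i,h}:\mathbb R^d\to\mathbb R$ is $L$-smooth and takes values in a compact interval $\mathcal Y\subset(0,\infty)$.*

This implies $\|\nabla f_{i,h}\|^2\le2L|\mathcal Y|$.

**Assumption 2.** *The graph is undirected and connected, with Laplacian $L_{\mathcal G}$ and largest eigenvalue $\lambda_N$. The fixed gains $a,\rho>0$ satisfy $a\rho\lambda_N<8/3$.*

**Assumption 3.** *All directions, query noises and batches are independent. Directions are copies of an orthogonally invariant vector $u$ with bounded support, bounded density and $\mathbb E[uu^\top]=I_d$. Noises are copies of a bounded, centered variable $\zeta$ with variance $\sigma_\zeta^2$, and $\min\mathcal Y+\zeta\ge y_-$ for a constant $y_->0$.*

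These conditions imply the assumptions of [1]. A general covariance $c_uI_d$ only rescales $\mu$ and $\eta$.

### B. The Clipped Recursion

All clients start at $x_0$. A query of component $h$ at $\phi$ produces $q_h=u\,[f_{i,h}(\phi+\mu u)+\zeta]$.

In round $k$, client $i$ sets $\phi^0=x_{i,k}$ and fills a table $(\hat q_h)$ with one query per component. For $t=0,\dots,\tau-1$, it draws a uniform batch $\mathcal B^t$ of size $b_i$, queries it at $\phi^t$, and computes
$$v^t=\frac1{b_i}\sum_{h\in\mathcal B^t}(q_h-\hat q_h)+\frac1{m_i}\sum_h\hat q_h,\qquad \phi^{t+1}=\phi^t-\eta v^t-\frac a\tau p_{i,k}.$$
It then overwrites the sampled table entries. With $s_{i,k}=-\eta\sum_tv^t$, the release is
$$\bar s_{i,k}=\frac{R\,s_{i,k}}{\max\{R,\|s_{i,k}\|\}},\qquad x_{i,k+1}=x_{i,k}-ap_{i,k}+\bar s_{i,k}+\nu_{i,k},$$
where the $\nu_{i,k}\sim\mathcal N(0,\sigma_{\rm dp}^2I_d)$ are independent. In [1], $a=\tau\eta\mu\beta$ is held fixed by adjusting $\beta$. We take $a$ itself as the parameter, which also admits $\mu=0$.

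We use three facts from [1, Lemmas 2 and 3, Theorem 1]. None depends on how $s_{i,k}$ is computed from the local data and the released history.

- The messages give $p_k=\rho L_{\mathcal G}x_k+z_k$, with $z_{k+1}=z_k+\frac\rho2L_{\mathcal G}x_k$ and $z_0=0$. In particular, $\sum_ip_{i,k}=0$.
- The homogeneous recursion for $(x_k,z_k)$ is Schur stable on the disagreement subspace.
- The transcript is client-level $\rho_{\rm priv}$-zCDP with $\rho_{\rm priv}=2KR^2/\sigma_{\rm dp}^2$.

For $\eta>0$ and $\mu\ge0$, define
$$\theta=\mu+\eta,\quad \gamma=\frac\mu\theta,\quad r=\frac R{\eta\sqrt\tau},\quad \alpha=R\theta\sqrt\tau,\quad V=R^2+d\sigma_{\rm dp}^2 .$$
The ratio $r$ compares the clipping radius with the increment scale, and strong clipping means that $r$ is small. The quantity $\alpha$ will be the effective stepsize. Throughout, for a fixed $C_0$,
$$r\le C_0,\qquad \theta\sqrt\tau\le C_0,\qquad \eta\tau\le C_0\theta. \tag{1}$$
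Constants $C$ depend only on $d$, $L$, $\mathcal Y$, $\max_im_i$, $C_0$ and the laws of $u$ and $\zeta$. Constants $C_{\mathcal G}$ may also depend on the graph, $a$ and $\rho$.

With $\bar x_k=N^{-1}\sum_ix_{i,k}$, the criterion for an objective $\Phi$ is
$$\mathcal S_K(\Phi)=\frac1K\sum_{k<K}\Big(\mathbb E\|\nabla\Phi(\bar x_k)\|^2+\mathcal C_k\Big),\qquad \mathcal C_k=\frac1N\sum_i\mathbb E\|x_{i,k}-\bar x_k\|^2 .$$
The network mean moves by at most $C\eta\tau$ within a local stage. Hence $\mathcal S_K(F)$ differs from the criterion of [1] by $\mathcal O(\eta\tau)$.

### C. The Frozen Increment and Its Gains

Fix a client and a round, and write $m=m_i$ and $b=b_i$. Index its $m+b\tau$ queries by $j$. Query $j$ has component $h_j$, step $t_j$, direction $u_j$, noise $\zeta_j$ and observed value $Y_j$. Initialization queries have $t_j=0$. Then
$$\sum_{t'<t}v^{t'}=\sum_jc_j^t\,Y_ju_j,$$
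with weights $c_j^t$ determined by the batches alone. Put $c_j=c_j^\tau$.

Now freeze the losses at levels $\mathbf y\in\mathcal Y^m$:
$$Y_j^0=y_{h_j}+\zeta_j,\qquad S=\frac1{\sqrt\tau}\sum_jc_jY_j^0u_j,\qquad D_j=\sum_lc_l^{t_j}Y_l^0u_l .$$
For $r\ge0$, let $H_r(z)=z/\max\{r,\|z\|\}$. Its Jacobian is
$$J_r(z)=\frac{I_d}r\ \ (\|z\|<r),\qquad J_r(z)=\frac1{\|z\|}\Big(I_d-\frac{zz^\top}{\|z\|^2}\Big)\ \ (\|z\|>r).$$
The probing gain and the motion gain of component $h$ are, respectively,
$$A_h(\mathbf y)=\frac1{d\tau}\mathbb E\sum_{j:h_j=h}c_ju_j^\top J_r(S)u_j,\qquad B_h(\mathbf y)=-\frac1{d\tau}\mathbb E\sum_{j:h_j=h}c_jD_j^\top J_r(S)u_j. \tag{2}$$

The next two lemmas justify linearizing around $S$, uniformly as $r\to0$.

**Lemma 1 (Frozen increment).** *The weights satisfy $\sum_j|c_j^t|\le3t$ and $\sum_{j:h_j=h}c_j=\tau/m$. The density of $S$ is at most $C$, uniformly in $\tau$ and $\mathbf y$. Consequently,*
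$$\mathbb E\|S\|^{-2}\le C,\qquad \mathbb E\big[\|S\|^{-1}\mathbf 1\{\|S\|\le r\}\big]\le Cr^{d-1}.$$

**Lemma 2 (Linearization).** *Let $\Delta$ be a random vector, possibly dependent on $S$, with $\|\Delta\|\le\epsilon$ for a constant $\epsilon$. Then*
$$\mathbb E\|H_r(S+\Delta)-H_r(S)-J_r(S)\Delta\|\le C\min\{\epsilon,\epsilon^2\}.$$
*If the density of $S+\Delta$ is also at most $C$, then $\mathbb E\|J_r(S+\Delta)-J_r(S)\|\le C\epsilon$.*

*Proof.* See Appendix A.

## IV. Theoretical Analysis

Assumptions 1–3 and condition (1) are in force throughout this section.

### A. The Mean Clipped Release

Let $\mathcal F_k$ be the history before round $k$. Evaluating the gains at $\mathbf y=(f_{i,h}(x))_h$, define
$$g_i(x)=\frac1\theta\sum_h(\mu A_h+\eta B_h)\nabla f_{i,h}(x).$$

**Theorem 1 (Mean release).** *For every client and round,*
$$\mathbb E[\bar s_{i,k}\mid\mathcal F_k]=-\alpha\big(g_i(x_{i,k})+\delta_{i,k}\big),\qquad \|\delta_{i,k}\|\le C\Big(\theta\sqrt\tau+\frac{a\|p_{i,k}\|}\theta\Big).$$

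*Proof.* See Appendix B.

To identify $g_i$, let $U=\tau^{-1/2}(u_1+\dots+u_\tau)$ and $Z\sim\mathcal N(0,I_d)$, and set
$$\kappa_\tau=\frac1d\mathbb E[u_1^\top J_0(U)u_1],\qquad \omega_r(v)=\frac1d\mathbb E\operatorname{tr}J_r(vZ),$$
$$\varsigma_i=\Big(\frac1{m_i}\sum_hf_{i,h}^2+\sigma_\zeta^2\Big)^{1/2},\qquad \chi_i=\frac2{b_i}-\frac1{m_i}.$$
Thus $\varsigma_i$ is the root mean square of the observed losses. The trace of $J_r(z)$ equals $d/r$ inside the ball and $(d-1)/\|z\|$ outside. Hence $\omega_r$ is smooth and strictly decreasing on $(0,\infty)$, and $\omega_0(v)=\kappa_\infty/v$ with $\kappa_\infty:=\omega_0(1)$.

**Theorem 2 (Implicit objective).**

*(i) Suppose $m_i=1$, $\zeta=0$ and $\tau\ge2$. Then $1/C\le\kappa_\tau\le C$ and*
$$\sup_x\Big\|g_i-\frac{\kappa_\tau}\theta\nabla\Big(\mu\log f_i+\frac\eta2f_i\Big)\Big\|\le Cr^{d-1}.$$

*(ii) Suppose $m_i=1$, with any admissible noise and radius. Let $\Psi$ be a primitive of $A_1$. Then $\Psi(f_i)$ is $C\sqrt\tau$-smooth, has oscillation at most $C$, and satisfies $\sup_x\|g_i-\nabla\Psi(f_i)\|\le C\eta\tau/\theta$.*

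*(iii) Let $m_i$ and $b_i$ be arbitrary, and fix $r\ge0$. As $\tau\to\infty$, uniformly in $x$,*
$$\sum_hA_h\nabla f_{i,h}\to\omega_r(\sqrt{\chi_i}\,\varsigma_i)\nabla f_i .$$
*If $b_i=m_i$ and $r=0$, then also, uniformly in $x$,*
$$\sum_hB_h\nabla f_{i,h}\to\frac{\kappa_\infty}{2\sqrt{m_i}}\nabla\varsigma_i .$$

*Proof.* See Appendix C.

**Remark 1.** The term $\frac\eta2f_i$ requires both local training and clipping. If $\tau=1$, every $D_j$ vanishes. If $\mu=0$ and nothing is clipped, $\bar x_k$ is a martingale.

### B. Stationarity and Consensus

The following bound applies whenever the fields $g_i$ are close to gradients. It contains no clipping energy.

**Theorem 3 (Stationarity and consensus).** *Let $\Phi_1,\dots,\Phi_N$ be $\Lambda$-smooth and bounded below, with $\sup_x\|g_i-\nabla\Phi_i\|\le e$. Put $\Phi=N^{-1}\sum_i\Phi_i$. If $\alpha\Lambda\le1$, then*
$$\mathcal S_K(\Phi)\le\frac{2(\Phi(x_0)-\inf\Phi)}{K\alpha}+\frac{\Lambda V}{N\alpha}+3e^2+C\theta^2\tau+C_{\mathcal G}(1+\Lambda^2+\theta^{-2})V. \tag{3}$$

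*Proof.* See Appendix D.

Define the normalized objective
$$F_\gamma=\frac1N\sum_i\Big(\gamma\log f_i+\frac{1-\gamma}2f_i\Big).$$
Then $F_0=F/2$, and $F_1$ is the logarithm of the geometric mean. We first consider the schedule of [1], with $T=K\tau$ and a radius proportional to the increment scale:
$$\eta=\eta_0T^{-1/2},\quad \mu=\mu_0T^{-1/6},\quad \tau\le T^{1/3},\quad R=r\eta\sqrt\tau,\quad \sigma_{\rm dp}=\mathcal O(R). \tag{4}$$

**Corollary 1 (Usual tuning).** *Let every $m_i=1$ and use (4). For fixed $r>0$,*
$$\mathcal S_K\Big(\frac1N\sum_i\Psi(f_i)\Big)=\mathcal O(\tau T^{-1/3}).$$
*If also $\zeta=0$ and $\tau\ge2$, then, uniformly in $0<r\le C_0$,*
$$\mathcal S_K(F_1)=\mathcal O\big((\tau+r^{-1})T^{-1/3}+r^{2d-2}\big).$$

Other ratios of $\mu$ to $\eta$ select other objectives.

**Corollary 2 (Selecting the objective).** *In (i) and (ii), let every $m_i=1$, let $\zeta=0$, and fix $\tau\ge2$.*

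*(i) If $\theta=\Theta(K^{-1/6})$, $\eta\ge K^{-1/3}$, $R=K^{-1/2}$ and $\sigma_{\rm dp}=\mathcal O(R)$, then $\mathcal S_K(F_\gamma)=\mathcal O(K^{-1/3})$. In particular,*
$$\mu=K^{-1/6},\ \eta=K^{-1/3}\ \Longrightarrow\ \mathcal S_K(F_1)=\mathcal O(K^{-1/3}),$$
$$0\le\mu\le K^{-1/3},\ \eta=K^{-1/6}\ \Longrightarrow\ \mathcal S_K(F)=\mathcal O(K^{-1/3}).$$

*(ii) Fix a privacy budget with $n=N\rho_{\rm priv}\ge1$, and fix $\mu,\eta$ with $\theta=n^{-1/6}$. Take $R=\sqrt n/K$ and $\sigma_{\rm dp}^2=2KR^2/\rho_{\rm priv}$. The transcript is $\rho_{\rm priv}$-zCDP, and, with a constant independent of the graph,*
$$\limsup_{K\to\infty}\mathcal S_K(F_\gamma)=\mathcal O\big((N\rho_{\rm priv})^{-1/3}\big).$$

*(iii) Allow any $m_i$ and admissible noise. Use full batches, $\mu=0$ and the schedule in (i). Then*
$$\lim_{\tau\to\infty}\limsup_{K\to\infty}\mathcal S_K\Big(\frac1N\sum_i\frac{\varsigma_i}{\sqrt{m_i}}\Big)=0 .$$

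*Proof.* See Appendix D for both corollaries.

**Remark 2.** Fresh release noise gives $\mathcal C_k\ge(1-1/N)d\sigma_{\rm dp}^2$ for $k\ge1$. With $\eta=\eta_0T^{-1/2}$, the privacy calibration of [1] gives $\sigma_{\rm dp}^2=2\eta_0^2r^2/\rho_{\rm priv}$. At a fixed budget, vanishing disagreement therefore forces $r\to0$.

## V. Evaluation on Explicit Instances

The instances below are analyzed rather than simulated. They use $\zeta=0$ and depend only on the first coordinate $\vartheta=\langle e_1,x\rangle$.

### A. An Error Floor at Every Relative Radius

Wei et al. point out that their residual terms do not prove the existence of an error floor. Under (4), such a floor does occur.

**Proposition 1 (Error floor).** *Let half of the clients hold the single loss $2+\cos\vartheta$, and let the other half hold $5+\sin\vartheta$. For every fixed $r>0$, there are $\tau_0,c>0$ such that (4) gives $\mathcal S_K(F)\ge c$ for all large $T$ and all $\tau_0\le\tau\le cT^{1/3}$.*

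*Proof.* See Appendix E.

On the same instance, the second tuning in Corollary 2(i) removes the floor, although it clips more strongly.

### B. Reversal of the Objective

Let $N\ge3$, $f_1=2-\cos\vartheta$, and $f_i=3N+\cos\vartheta$ for $i\ge2$. Then
$$\nabla F=-\frac{N-2}N\sin\vartheta\,e_1,\qquad \nabla F_1=\frac1N\Big(\frac1{2-\cos\vartheta}-\frac{N-1}{3N+\cos\vartheta}\Big)\sin\vartheta\,e_1 .$$
The bracket is at least $\frac13-\frac{N-1}{3N-1}>0$. The minimizers of $F_1$ are therefore exactly the maximizers of $F$. One client outweighs all the others solely because of additive constants in the losses. Such constants have no effect on clipped gradients or clipped two-point differences.

### C. Drift Without an Objective

For $m_i\ge2$, the weight $\omega_r(\sqrt{\chi_i}\varsigma_i)$ need not be a function of $f_i$. The potential can then fail to exist.

**Proposition 2 (Persistent drift).** *Let $m_i=2$, with a common batch size, and let*
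$$f_{i,1}=2+\cos(\vartheta+2\pi i/N),\qquad f_{i,2}=5+\sin(\vartheta+2\pi i/N),$$
*so that $F$ is constant. Fix $r>0$, and fix sufficiently large $N$ and $\tau$. Under (4), there is $c>0$ such that, for all large $T$,*
$$\inf_x\Big\langle e_1,\frac1N\sum_ig_i(x)\Big\rangle\ge c,\qquad \mathbb E\langle e_1,\bar x_K-x_0\rangle\le-cT^{1/3}.$$
*In particular, the mean field has no zero and is not the gradient of any function bounded below.*

*Proof.* See Appendix E.

## VI. Conclusion

Strongly clipped single-point learning follows $\sum_i(\mu\log f_i+\frac\eta2f_i)$, so the ratio of smoothing radius to stepsize determines how clients are weighted. This closed form holds for one exact loss per client. Query noise changes the transform, and several components can destroy the potential.

The results require $d\ge3$, positive bounded observations and condition (1). They do not cover local stages so long that the signal dominates the increment. The rates describe this recursion and are not claimed to be minimax optimal.

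## Appendix A: Density and Linearization Bounds

**Proof of Lemma 1.** In each $v^t$, the coefficients have absolute sum at most $3$, and those belonging to one component sum to $1/m$. Summing over $t$ gives both statements about the weights.

Let $M(X)$ denote the essential supremum of the density of $X$. Bobkov and Chistyakov [16, Theorem 1] prove that independent random vectors in $\mathbb R^d$ satisfy
$$M\Big(\sum_jX_j\Big)^{-2/d}\ge\exp(-1)\sum_jM(X_j)^{-2/d}.$$
Condition on the batches and noises. Then $S=\sum_jw_ju_j$ with fixed $w_j=c_jY_j^0/\sqrt\tau$. Since $\sum_jc_j=\tau$, Cauchy–Schwarz gives
$$\sum_jw_j^2\ge\frac{y_-^2\tau}{m+b\tau}\ge\frac{y_-^2}{2m}.$$
Because $M(w_ju_j)^{-2/d}=w_j^2M(u)^{-2/d}$, the conditional density is at most $C$. The same bound holds after averaging. Integration in polar coordinates, with $d\ge3$, gives the two moment bounds. ∎

**Proof of Lemma 2.** Directly from the definitions,
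$$\|H_r(z')-H_r(z)\|\le\frac{2\|z'-z\|}{\max\{r,\|z\|\}},\qquad \|J_r(z)\|\le\frac1{\max\{r,\|z\|\}}.$$
Let $X$ be the norm of the remainder, and let $X'=\|J_r(S+\Delta)-J_r(S)\|$. Then $X\le3\epsilon/\max\{r,\|S\|\}$, so $\mathbb EX\le C\epsilon$. For the remaining bounds, split into three events.

1. Suppose $\|S\|\le2\epsilon$. Then $X\le6\epsilon^2\|S\|^{-2}$. Since $\|S+\Delta\|\le3\epsilon$, also $X'\le2\epsilon\|S\|^{-2}+3\epsilon\|S+\Delta\|^{-2}$.
2. Suppose $\|S\|>2\epsilon$ and $|\|S\|-r|>\epsilon$. The segment from $S$ to $S+\Delta$ avoids the sphere of radius $r$, and its points have norm at least $\|S\|/2$. The second derivative of $H_r$ along it is at most $C\|S\|^{-2}$. Hence $X\le C\epsilon^2\|S\|^{-2}$ and $X'\le C\epsilon\|S\|^{-2}$.
3. Suppose $\|S\|>2\epsilon$ and $|\|S\|-r|\le\epsilon$. This requires $r>\epsilon$, so the event has probability at most $C\epsilon r^{d-1}$. On it, $X\le3\epsilon/r$ and $X'\le2/r$.

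Taking expectations and using $r^{d-2}\le C$ gives $\mathbb EX\le C\epsilon^2$ and, under the additional density bound, $\mathbb EX'\le C\epsilon$. ∎

## Appendix B: Expansion of the Release

**Proof of Theorem 1.** Condition on $\mathcal F_k$. Write $x=x_{i,k}$ and $P=a\|p_{i,k}\|$, and freeze the levels at $y_h=f_{i,h}(x)$. Then
$$\bar s_{i,k}=-R\,H_r(S+\Delta),\qquad \Delta=\frac1{\sqrt\tau}\sum_jc_j(Y_j-Y_j^0)u_j .$$
The $j$th query point is $x+\xi_j'$, where
$$\xi_j'=\mu u_j-\eta\sum_lc_l^{t_j}Y_lu_l-\frac{t_j}\tau ap_{i,k}.$$
Lemma 1 and (1) give $\|\xi_j'\|\le C\theta+P$. Since the gradients are bounded,
$$|Y_j-Y_j^0|\le C(\theta+P),\qquad \|\Delta\|\le C\sqrt\tau(\theta+P). \tag{5}$$

Put $\xi_j=\mu u_j-\eta D_j$. Then $\|\xi_j\|\le C\theta$, and
$$\|\xi_j'-\xi_j\|\le C\eta\tau(\theta+P)+P\le C(\theta^2+P).$$
Use the Lipschitz bound between $x+\xi_j'$ and $x+\xi_j$, and smoothness between $x+\xi_j$ and $x$. This gives
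$$|Y_j-Y_j^0-\xi_j^\top\nabla f_{i,h_j}(x)|\le C(\theta^2+P).$$
Therefore
$$\|\Delta-\Delta_1\|\le C\sqrt\tau(\theta^2+P),\qquad \Delta_1:=\frac1{\sqrt\tau}\sum_jc_ju_j\xi_j^\top\nabla f_{i,h_j}(x). \tag{6}$$

For nonnegative $\epsilon_1,\epsilon_2$ with sum $\epsilon$, one has $\min\{\epsilon,\epsilon^2\}\le4\epsilon_1^2+2\epsilon_2$. Also, $\mathbb EH_r(S)=0$ by symmetry, and $\mathbb E\|J_r(S)\|\le C$ by Lemma 1. Thus Lemma 2, (5) and (6) yield
$$\|\mathbb EH_r(S+\Delta)-\mathbb E[J_r(S)\Delta_1]\|\le C(\tau\theta^2+\sqrt\tau P). \tag{7}$$

Applying one orthogonal map to all directions preserves their joint law. Hence the matrix $\mathbb E\sum_{j:h_j=h}c_jJ_r(S)u_j\xi_j^\top$ commutes with every orthogonal map and is a multiple of $I_d$. By taking the trace and using (2), the multiple is $\tau(\mu A_h+\eta B_h)$. It follows that $\mathbb E[J_r(S)\Delta_1]=\theta\sqrt\tau\,g_i(x)$. Dividing (7) by $\theta\sqrt\tau$ completes the proof. ∎

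## Appendix C: Identification of the Gains

**Proof of Theorem 2.** Since $\|D_j\|\le C\tau$, Lemma 1 gives $|A_h|\le C$ and $|B_h|\le C\tau$. Moreover,
$$\|J_r(S)-J_0(S)\|\le2\|S\|^{-1}\mathbf 1\{\|S\|\le r\}.$$
Writing a superscript $0$ for the gains at $r=0$, we obtain
$$|A_h-A_h^0|\le Cr^{d-1},\qquad |B_h-B_h^0|\le C\tau r^{d-1}. \tag{8}$$

*An identity for full batches.* Suppose $b=m$. The table cancels, and each fresh query has weight $1/m$. Number the steps $1,\dots,\tau$, label the fresh queries $(t,h)$, and put $Q_t=m^{-1}\sum_hY_{t,h}^0u_{t,h}$. Then
$$S=\tau^{-1/2}\sum_tQ_t,\qquad D_{t,h}=\sum_{s<t}Q_s .$$
The frozen steps are exchangeable. Hence $\mathbb E[Q_s^\top J_0(S)u_{t,h}]$ has the same value $\beta_h$ for all $s\ne t$. Since $S^\top J_0(S)=0$, summing over $s$ gives
$$(\tau-1)\beta_h=-\mathbb E[Q_1^\top J_0(S)u_{1,h}].$$
There are $\tau(\tau-1)/2$ pairs with $s<t$, so
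$$B_h^0=\frac1{2dm}\mathbb E[Q_1^\top J_0(S)u_{1,h}]. \tag{9}$$

*Part (iii).* The proposed limits are continuous on the compact set $\mathcal Y^m$. It therefore suffices to prove convergence of the gains along every sequence of levels tending to some $\mathbf y$. Let $\varsigma^2=m^{-1}\sum_hy_h^2+\sigma_\zeta^2$ and $\chi=2/b-1/m$.

Component $h$ is sampled independently at each step with probability $\pi_0=b/m$. A fresh query that is replaced after $\ell$ steps has total weight
$$\frac1b+\frac\ell m-\frac1b=\frac\ell m .$$
The gaps $\ell$ are independent geometric variables with $\mathbb E\ell^2=(2-\pi_0)/\pi_0^2$. The largest gap is $\mathcal O(\log\tau)$ in probability. The same is then true of $\max_j|c_j|$, including the initial and final queries. The law of large numbers gives, in probability,
$$\frac1\tau\sum_jc_j^2(Y_j^0)^2\to\sum_h\frac{2-\pi_0}{\pi_0m^2}(y_h^2+\sigma_\zeta^2)=\chi\varsigma^2 .$$
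Lindeberg's theorem, applied conditionally on the batches and noises, gives $S\Rightarrow\sqrt\chi\,\varsigma Z$.

The matrix $M_h=\tau^{-1}\sum_{j:h_j=h}c_ju_ju_j^\top$ is uniformly bounded. Given the batches, it has mean $I_d/m$ and variance at most $C\tau^{-2}\sum_jc_j^2$. Thus $M_h\to I_d/m$ in probability. The map $J_r$ is continuous almost everywhere, and $J_r(S)$ is bounded in $L^2$ by Lemma 1. Consequently,
$$A_h=\frac1d\mathbb E\operatorname{tr}(J_r(S)M_h)\to\frac{\omega_r(\sqrt\chi\,\varsigma)}m .$$

For full batches, $\chi=1/m$, and $S$ is asymptotically independent of the first step. Also $\mathbb EJ_0(vZ)=(\kappa_\infty/v)I_d$ and $\mathbb E[Q_1^\top u_{1,h}]\to dy_h/m$. The same uniform integrability in (9) gives
$$B_h^0\to\frac{\kappa_\infty y_h}{2m^{3/2}\varsigma}=\frac{\kappa_\infty}{2\sqrt m}\frac{\partial\varsigma}{\partial y_h}.$$
Multiplying by $\nabla f_{i,h}$ and summing proves (iii).

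*Part (i).* Here $S=yU$, $Q_1=yu_1$ and $J_0(yU)=J_0(U)/y$. Equations (2) and (9) give exactly
$$A_1^0(y)=\frac{\kappa_\tau}y,\qquad B_1^0(y)=\frac{\kappa_\tau}2 .$$
The error bound follows from (8) and $\eta\tau\le C_0\theta$. For $\tau\ge2$, the vector $u_1$ is almost surely not parallel to $U$, so $\kappa_\tau>0$. By (iii), $\kappa_\tau\to\kappa_\infty>0$, which gives the uniform bounds.

*Part (ii).* Changing $y$ to $y'$ changes $S$ by $(y'-y)U$, and $\|U\|\le C\sqrt\tau$. By Lemma 2, $A_1$ is $C\sqrt\tau$-Lipschitz. Together with $|A_1|\le C$, this gives the smoothness and oscillation bounds. Finally,
$$g_i-\nabla\Psi(f_i)=\frac\eta\theta(B_1-A_1)\nabla f_i,$$
which has norm at most $C\eta\tau/\theta$. ∎

## Appendix D: Convergence Bounds

**Proof of Theorem 3.** The disagreement part of $(x_k,z_k)$ starts at zero and follows a fixed Schur-stable recursion. Its input is the projection of $\bar s_k+\nu_k$, whose second moment is at most $NV$. The norms of the powers of a Schur-stable matrix are summable, so Minkowski's inequality gives
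$$\mathcal C_k+\frac1N\sum_i\mathbb E\|ap_{i,k}\|^2\le C_{\mathcal G}V. \tag{10}$$

Let $G_k=N^{-1}\sum_i(g_i(x_{i,k})+\delta_{i,k})$. The graph corrections sum to zero, and clients are independent given $\mathcal F_k$. Hence $\bar x_{k+1}-\bar x_k$ has conditional mean $-\alpha G_k$ and total conditional variance at most $V/N$. Smoothness and $\alpha\Lambda\le1$ give
$$\begin{aligned}\mathbb E[\Phi(\bar x_{k+1})\mid\mathcal F_k]-\Phi(\bar x_k)&\le-\alpha\langle\nabla\Phi(\bar x_k),G_k\rangle+\frac\alpha2\|G_k\|^2+\frac{\Lambda V}{2N}\\&=-\frac\alpha2\|\nabla\Phi(\bar x_k)\|^2+\frac\alpha2\|G_k-\nabla\Phi(\bar x_k)\|^2+\frac{\Lambda V}{2N}.\end{aligned}$$
By Theorem 1 and (10),
$$\mathbb E\|G_k-\nabla\Phi(\bar x_k)\|^2\le3e^2+3\Lambda^2\mathcal C_k+C\theta^2\tau+C_{\mathcal G}V/\theta^2 .$$
Sum the descent inequality over $k$, divide by $K\alpha/2$, and use (10) to obtain (3). ∎

**Proof of Corollary 1.** Schedule (4) satisfies (1), and
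$$K\alpha\asymp rT^{1/3},\quad V/\alpha=\mathcal O(T^{-1/3}),\quad V=\mathcal O(\tau/T),\quad \theta^2\tau=\mathcal O(\tau T^{-1/3}).$$
For the first claim, Theorem 2(ii) allows $\Lambda=C\sqrt\tau$ and $e=\mathcal O(\tau T^{-1/3})$. Then $\alpha\Lambda=\mathcal O(T^{-1/6})$. Since $\tau\le T^{1/3}$, every term of (3) is $\mathcal O(\tau T^{-1/3})$.

For the second claim, take $\Phi_i=\kappa_\tau\log f_i$. Theorem 2(i) allows $\Lambda=C$ and $e=C(r^{d-1}+\eta/\theta)$. Substitute in (3) and use $\kappa_\tau\ge1/C$. ∎

**Proof of Corollary 2.** For fixed $\tau$, condition (1) holds for large $K$, with $C_0$ depending on $\tau$. For (i) and (ii), apply (3) to $\Phi=\kappa_\tau F_\gamma$, with $\Lambda=C$ and $e=Cr^{d-1}$.

In (i), $\alpha\asymp K^{-2/3}$, $V=\mathcal O(K^{-1})$ and $r\le K^{-1/6}$. Every term is therefore $\mathcal O(K^{-1/3})$. The two special cases follow from $\|\nabla F_\gamma-\nabla F_{\gamma'}\|\le C|\gamma-\gamma'|$.

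In (ii), $r$, $\alpha$ and $V$ tend to zero as $K\to\infty$. The remaining terms satisfy
$$K\alpha=\sqrt\tau\,n^{1/3},\qquad \frac V{N\alpha}\to\frac{2d}{\sqrt\tau}\,n^{-1/3},\qquad \theta^2\tau=\tau n^{-1/3}.$$

In (iii), take $\Phi_i=\kappa_\infty\varsigma_i/(2\sqrt{m_i})$, which is bounded and has a Lipschitz gradient. By Theorem 2(iii) and (8), one can take $e=e_\tau+C\tau r^{d-1}$ with $e_\tau\to0$. For fixed $\tau$, the right side of (3) tends to $3e_\tau^2$. ∎

## Appendix E: The Explicit Instances

**Proof of Proposition 1.** Let $\Phi=N^{-1}\sum_i\Psi(f_i)$. By Theorem 2(iii), as $\tau\to\infty$ its gradient converges uniformly to
$$g^\infty=\tfrac12\big[\omega_r(5+\sin\vartheta)\cos\vartheta-\omega_r(2+\cos\vartheta)\sin\vartheta\big]e_1 .$$
If $\nabla F=0$, then $\sin\vartheta=\cos\vartheta\ne0$. At such a point $g^\infty\ne0$, because $\omega_r$ is strictly decreasing. By periodicity and uniform convergence, there are $c',\tau_0>0$ such that
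$$\|\nabla F\|^2+\|\nabla\Phi\|^2\ge2c'$$
everywhere, for all $\tau\ge\tau_0$. Corollary 1 gives $\mathcal S_K(\Phi)\le c'$ when $\tau T^{-1/3}$ is small enough. Averaging along the trajectory yields $\mathcal S_K(F)\ge c'$. ∎

**Proof of Proposition 2.** Put $w(t)=\omega_r(t\sqrt{\chi/2})$, where $\chi$ is the common value of the $\chi_i$. The limiting fields in Theorem 2(iii) are
$$g_i^\infty=w\big(\|(f_{i,1},f_{i,2})\|\big)\nabla f_i,$$
and they are Lipschitz uniformly in $i$ and $N$.

Let $\mathbb D$ be the unit disk centered at $(2,5)$. The first coordinate of $N^{-1}\sum_ig_i^\infty(x)$ is a Riemann sum. As $N\to\infty$, it converges uniformly in $x$ to
$$\Gamma=\frac1{4\pi}\oint_{\partial\mathbb D}w(\|\mathbf y\|)(dy_1+dy_2)=\frac1{4\pi}\iint_{\mathbb D}w'(\|\mathbf y\|)\frac{y_1-y_2}{\|\mathbf y\|}\,d\mathbf y,$$
where the second equality is Green's theorem. Since $w$ is strictly decreasing and $y_1<y_2$ on $\mathbb D$, we have $\Gamma>0$.

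Choose $N$ so that the Riemann sum is at least $3\Gamma/4$. Choose $\tau$ so that $\sum_hA_h\nabla f_{i,h}$ is uniformly within $\Gamma/8$ of $g_i^\infty$. As $T\to\infty$,
$$\Big\|g_i-\sum_hA_h\nabla f_{i,h}\Big\|\le C\eta\tau/\theta\to0 .$$
The first coordinate of $N^{-1}\sum_ig_i$ is therefore at least $\Gamma/2$ for large $T$.

By (10) and Theorem 1, both $\mathcal C_k$ and $N^{-1}\sum_i\mathbb E\|\delta_{i,k}\|$ tend to zero, uniformly in $k$. Using the Lipschitz bound on $g_i^\infty$, we obtain
$$\mathbb E\langle e_1,\bar x_{k+1}-\bar x_k\rangle\le-\alpha\Gamma/4$$
for large $T$. Summing over $k$ and using $K\alpha\asymp T^{1/3}$ proves the claim. ∎
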